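# Boundedness and diffusion-induced unboundedness of Goodwin's oscillators under linear coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proskurnikov and Cao (2017) observed that passivity criteria for synchronization apply to Goodwin's oscillators with Michaelis–Menten degradation only after a bound for the solutions has been found. They left open how to find it under linear diffusive coupling. We ask whether such a bound exists at all, and which property of the kinetics decides this. We consider identical loops coupled through their first species. The degradation rates are increasing and Lipschitz, the synthesis rates are increasing and unbounded (the first is linear), and the repressed production rate vanishes at infinity.

Pairs and uniform all-to-all networks are always bounded, but general networks are not. On a fixed digraph, convex synthesis and concave degradation give ultimate bounds that are independent of the coupling weights. Conversely, if the middle stage of a three-stage loop has a nonconvex static characteristic, one can choose the other kinetics and a connected undirected graph so that an open set of solutions is unbounded. The two results give an exact criterion for three-stage loops whose middle stage has one linear rate and whose last degradation rate is concave. For arbitrary time-varying digraphs and loops of any length, we obtain a necessary and sufficient condition in the form of one scalar inequality. In particular, the circadian model of Gonze et al. is bounded on every fixed graph, whereas three of its cells can be made unbounded by periodic switching of directed links.

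## I. Introduction

Goodwin's oscillator [1] is a chain of reactions whose end product represses the first reaction. In models of circadian clocks [2] the products are removed by enzymes, so the degradation rates saturate. Such a chain has a finite *capacity*: if its first species is held above a certain level, a downstream product accumulates without limit. An isolated cell escapes this by shutting down its own production.

Synchronization of diffusively coupled Goodwin's oscillators has been studied by incremental passivity and related methods [3], [4]. Proskurnikov and Cao [5] pointed out that, for saturating kinetics, the criterion of [4] requires an explicit bound for the solutions. They described finding it under linear coupling as an open problem, and turned to a saturated protocol instead.

A prior question seems not to have been asked: *can diffusion make bounded Goodwin's oscillators unbounded, and if so, for which kinetics?* A cell can repress its own production, but it cannot repress the inflow from its neighbors. On the other hand, these neighbors are identical to it, and diffusion only averages their concentrations. The question is whether an average of signals, each harmless to the cell producing it, can overload a copy of that cell.

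Known results do not settle this. The static bound of [5, Lemma 2], related to the monotone iteration of [6], requires that even unrepressed production stay below the capacity. This fails in the circadian model. A single loop with an antithetic controller has recently been proved bounded in [12]. For networks, boundedness is usually derived from semipassivity [7], [8] or from Lyapunov-like functions [9], and we know of no such function for the loops considered here. Diffusion-induced unboundedness is known for other classes of systems [8, Example 4.1], [10], [11].

This paper makes three contributions, all under Assumption 1 below.

1. For convex synthesis and concave degradation, every fixed network is ultimately bounded, uniformly in the weights (Theorem 1). This solves the boundedness problem of [5] for the circadian model that motivated it.
2. For three-stage loops, any failure of convexity of the middle stage's static characteristic leads to unbounded solutions, for a suitable undirected graph and a suitable choice of the other rates (Theorem 2). The effect cannot occur in pairs or in uniform all-to-all networks (Lemma 3).
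3. For time-varying digraphs, the static condition of [5, Lemma 2], taken with zero input and with its boundary included, is necessary and sufficient whenever the capacity is finite (Theorem 3).

The counterexamples use designed graphs, and we do not claim that they occur in tissues. For fixed graphs, our necessary and sufficient conditions meet only in the setting of Corollary 1.

## II. A class of Goodwin's oscillators with saturating degradation

Subscripts number the species and superscripts number the cells. "Eventually" means for all sufficiently large $t$, where the threshold may depend on the solution. The mean of a periodic function is denoted by $\langle\cdot\rangle$.

### A. The network and its capacity

Consider $N$ identical oscillators with $n\ge2$ species,

$$
\begin{aligned}
\dot x_1^j&=\varphi(x_n^j)-f_1(x_1^j)+u^j,\\
\dot x_i^j&=g_{i-1}(x_{i-1}^j)-f_i(x_i^j),\qquad i=2,\dots,n,
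\end{aligned}\tag{1}
$$

coupled by the linear protocol

$$
u^j=\sum_{k\ne j}c_{jk}(t)\,(x_1^k-x_1^j).\tag{2}
$$

The weights $c_{jk}\ge0$ are piecewise continuous. The network is *fixed* if they are constant, and *undirected* if $c_{jk}=c_{kj}$. Initial states are nonnegative.

**Assumption 1.** The functions $f_i,g_i,\varphi$ are smooth on $[0,\infty)$, with

$$f_i(0)=g_i(0)=0,\qquad 0<f_i'\le\ell,\qquad g_i'>0,\qquad g_i(\infty)=\infty .$$

The function $g_1$ is linear, and $\varphi$ decreases strictly from $M=\varphi(0)$ to $\varphi(\infty)=0$.

Assumption 1 is in force throughout. Since $g_1$ is linear, (2) with constant weights is the output coupling of [4], [5].

The nonnegative orthant is forward invariant. Let $m(t)=\max_jx_1^j(t)$, and let $j(t)$ be the first index attaining the maximum. Since $u^{j(t)}\le0$, almost everywhere

$$
\dot m\le\varphi\big(x_n^{j(t)}\big)-f_1(m)\le M-f_1(m).\tag{3}
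$$

Together with $\dot x_i\le g_{i-1}(x_{i-1})$, this shows that solutions exist for all $t\ge0$.

The steady states of the chain with $x_1\equiv a$ are given by

$$h_1(a)=a,\qquad h_i=f_i^{-1}\circ g_{i-1}\circ h_{i-1}.$$

The domain of each $h_i$ is an interval, relatively open in $[0,\infty)$. Write the domain of $h_n$ as $[0,\kappa)$, and call $\kappa\in(0,\infty]$ the *capacity*.

If $\kappa<\infty$, let $i_*$ be the first index for which $h_{i_*}(\kappa)$ is undefined. Then $h_{i_*}(a),\dots,h_n(a)\to\infty$ as $a\uparrow\kappa$. For $a$ slightly above $\kappa$, the value $h_{i_*-1}(a)$ is defined and $g_{i_*-1}(h_{i_*-1}(a))>\sup f_{i_*}$. Scalar comparison, applied stage by stage as in [5, Lemma 2], gives for each cell

$$
\begin{aligned}
\limsup x_1<\kappa\ &\Longrightarrow\ x\text{ is bounded},\\
\liminf x_1>\kappa\ &\Longrightarrow\ \liminf\dot x_{i_*}>0 .
\end{aligned}\tag{4}
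$$

### B. Basic estimates

Since $\dot x_{i+1}\ge g_i(x_i)-\ell x_{i+1}$, for $1\le i<n$ we have

$$
x_i\ge r\text{ on a subset of }[t-1,t]\text{ of measure }\delta
\ \Longrightarrow\ x_{i+1}(t)\ge\delta e^{-\ell}g_i(r).\tag{5}
$$

**Lemma 1.**

1) Let $2\le i\le n$ and $B,\tau,\varepsilon>0$. There is $R$ such that, for any cell, if $x_{i-1}\le B$ on $[t-\tau-1,t]$ and $x_i(t)\ge R$, then $\varphi(x_n)\le\varepsilon$ on $[t-\tau,t]$.

2) Let $C\ge1$. On $[t-\tau,t]$, let functions $w_1,\dots,w_r\le C$ satisfy $w_1\le s$ and
$$\dot w_l\le p_lw_{l-1}-q_lw_l,\qquad 2\le l\le r,$$
where $p_l(\cdot),q_l(\cdot)$ take values in $[1/C,C]$. Then
$$w_r(t)\le\max(C^{2r}s,\,C^{-2r}s)+o(1)\qquad(\tau\to\infty),$$
with a remainder depending only on $C,r,s,\tau$.

*Proof.* 1) On $[t-\tau-1,t]$ we have $x_i\ge R-(\tau+1)g_{i-1}(B)$. Apply (5) $n-i$ times with $\delta=1/n$. This gives a lower bound for $x_n$ on $[t-\tau,t]$ that tends to infinity with $R$.

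2) If $w_{l-1}\le s'$ on an interval, then $\dot w_l\le-q_l(w_l-s'')$ there, where $s''=\max(C^2s',C^{-2}s')$. Hence the positive part of $w_l-s''$ decays exponentially, at rate at least $1/C$. Apply this for $l=2,\dots,r$, each time discarding an initial subinterval of length $\tau/r$. ∎

The diffusing species is always bounded, even if $M>\sup f_1$. The reason is that a cell cannot hold a large maximum for long without being repressed.

**Lemma 2.** For every $N$ there is $\bar x_1$, with $f_1(\bar x_1)<M$, such that for all weights and all solutions $m(t)\le\bar x_1$ eventually. Moreover, $m(t)\le\max(\bar x_1,m(0)+M)$ for all $t\ge0$.

*Proof.* Given $A>0$ and $\theta\in(0,1)$, put
$$\delta=\theta/(nN),\qquad r_1=A,\qquad r_{i+1}=\delta e^{-\ell}g_i(r_i).$$
Suppose $m\ge A$ on $I=[t_0,t_0+1]$. Let $E_j=\{t\in I:j(t)=j\}$, and let $\mu_j(t)$ be the measure of $E_j\cap[t_0,t]$. Induction on $i$, using (5), gives
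$$t\in E_j,\quad\mu_j(t)\ge(i-1)\delta\quad\Longrightarrow\quad x_i^j(t)\ge r_i .$$
Thus $x_n^{j(t)}(t)\ge r_n$ outside a subset of $I$ of measure at most $\theta$. By (3),

$$
m(t_0+1)-m(t_0)\le\theta M+(1-\theta)\varphi(r_n)-f_1(A).\tag{6}
$$

We can make the right-hand side negative while keeping $f_1(A)<M$. If $f_1(b)=M$ for some $b$, take $\theta=1/2$ and $A$ slightly below $b$. Otherwise $f_1<M$ everywhere, and we take $\theta=f_1(1)/(2M)$ and $A$ large.

Let $\bar x_1=\xi(1)$, where $\dot\xi=M-f_1(\xi)$ and $\xi(0)=A$. Then $\bar x_1>A$ and $f_1(\bar x_1)<M$. By (6), every maximal interval on which $m\ge A$ is finite, and $m$ attains its maximum over this interval within the first unit of time. If the interval starts with $m=A$, that maximum is at most $\bar x_1$ by (3). Otherwise the interval starts at $t=0$, and the maximum is at most $m(0)+M$. ∎

The next lemma covers isolated cells, all pairs, and uniform all-to-all networks.

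**Lemma 3.** If $c_{jk}(t)=\alpha_k(t)$ for all $j\ne k$, then every solution is bounded.

*Proof.* Suppose not. Let $i$ be the least index for which some $x_i^j$ is unbounded; $i\ge2$ by Lemma 2. Choose $t_\nu\to\infty$ with
$$x_i^j(t_\nu)=\max_{[0,t_\nu]}x_i^j\to\infty .$$
Then $\dot x_i^j(t_\nu)\ge0$. Say that a limit holds *on windows* if it is uniform on $[t_\nu-\tau,t_\nu]$ for each fixed $\tau$. On windows, $x_i^j\to\infty$ because $\dot x_i^j$ is bounded above, and $\varphi(x_n^j)\to0$ by Lemma 1.1.

We claim that $x_i^k(t_\nu)\to\infty$ for every $k$. Put $w_l=x_l^j-x_l^k$. The hypothesis gives $u^j-u^k=-\alpha w_1$, where $\alpha=\alpha_1+\dots+\alpha_N\ge0$. Hence, for some $C$, we have $\dot w_1\le\varphi(x_n^j)-w_1/C$ whenever $w_1>0$. So the positive part of $w_1$ tends to zero on windows. By the mean value theorem and Lemma 1.2, so does the positive part of $w_{i-1}$.

Fix $R>0$, and put $\delta=f_i(R+1)-f_i(R)$ and $\tau=2R/\delta$. For large $\nu$, we have $\dot w_i\le-\delta/2$ at all points of $[t_\nu-\tau,t_\nu]$ where $x_i^k\le R$. Suppose $x_i^k(t_\nu)<R$, and let $[s,t_\nu]$ be the longest subinterval ending at $t_\nu$ on which $x_i^k\le R$. Since $x_i^j(t_\nu)\ge x_i^j(s)$,
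$$x_i^k(t_\nu)\ge x_i^k(s)+\delta(t_\nu-s)/2 .$$
Either $x_i^k(s)=R$ or $t_\nu-s=\tau$, and both cases give $x_i^k(t_\nu)\ge R$. This proves the claim.

By Lemma 1.1, $\varphi(x_n^k)\to0$ on windows for all $k$. Then $m\to0$ on windows by (3), and $x_{i-1}^j(t_\nu)\to0$ by Lemma 1.2 with $w_l=x_l^j$. Therefore $\dot x_i^j(t_\nu)<0$ for large $\nu$, a contradiction. ∎

## III. Boundedness under fixed diffusive coupling

### A. Convex kinetics

The species $x_2,\dots,x_n$ do not diffuse, so the maximum principle does not apply to them directly. We nevertheless apply the graph heat operator to them. Under convexity, the resulting quantities form a subsolution of the linearized chain. This step is a discrete relative of Kato's inequality [13].

**Theorem 1.** Let $g_2,\dots,g_{n-1}$ be convex and $f_2,\dots,f_n$ be concave. There are constants $\bar x_1,\dots,\bar x_n$, depending only on the kinetics and on $N$, such that every solution of every fixed network of $N$ cells eventually satisfies $x_i^j\le\bar x_i$ for all $i,j$. If $M<\sup f_1$, the constants can also be chosen independently of $N$.

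*Proof.* Take $\bar x_1$ from Lemma 2. If $M<\sup f_1$, replace it by the larger number $f_1^{-1}(M)$. All further constants depend only on $\bar x_1$ and the kinetics.

Put $\lambda=\min_{[0,\bar x_1]}f_1'>0$. Fix $a\in(0,\kappa)$, let $x_i^\circ=h_i(a)$, and define

$$
W_i^j=\dot x_i^j+\sum_{k\ne j}c_{jk}(x_i^j-x_i^k)+\lambda(x_i^j-x_i^\circ).\tag{7}
$$

For $i=1$ the coupling cancels, so eventually

$$
W_1^j=\varphi(x_n^j)-f_1(x_1^j)+\lambda(x_1^j-a)\le\varphi(x_n^j)-\lambda a .\tag{8}
$$

For $i\ge2$, the function $F_i(x)=g_{i-1}(x_{i-1})-f_i(x_i)$ is convex and vanishes at $x^\circ$. The weights are constant, so
$$\dot W_i^j=\nabla F_i(x^j)\cdot\dot x^j+\sum_{k\ne j}c_{jk}\big(F_i(x^j)-F_i(x^k)\big)+\lambda\big(F_i(x^j)-F_i(x^\circ)\big).$$
Using $F_i(x)-F_i(y)\le\nabla F_i(x)\cdot(x-y)$ in each difference, we obtain

$$
\dot W_i^j\le g_{i-1}'(x_{i-1}^j)\,W_{i-1}^j-f_i'(x_i^j)\,W_i^j .\tag{9}
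$$

The graph does not appear in (8) or (9).

We show by induction on $i$ that eventually $x_i^j\le\bar x_i$ and $W_i^j\le\bar W_i$ for all $j$. For $i=1$ take $\bar W_1=M$. Suppose the bounds hold for all $l<i$. Choose $C\ge1$ such that, for these $l$, we have $\bar W_l\le C$ and $f_l',g_l'\in[1/C,C]$ on $[0,\bar x_l]$.

By (9) and Lemma 1.2, there are $\tau,\delta>0$ such that, for large $t$, the inequality $W_1^j\le-\lambda a/2$ on $[t-\tau,t]$ implies $W_{i-1}^j(t)\le-\delta$. Take $R$ from Lemma 1.1 with this $\tau$, with $B=\bar x_{i-1}$, and with $\varepsilon=\lambda a/2$. By (8), eventually
$$x_i^j(t)\ge R\ \Longrightarrow\ W_{i-1}^j(t)\le-\delta .$$

Set $\bar W_i=(C^2+1)/f_i'(R)$, and consider a large time at which $W_i^j\ge\bar W_i$.

- If $x_i^j\ge R$, then (9) gives $\dot W_i^j\le-\delta/C$.
- If $x_i^j<R$, concavity gives $f_i'(x_i^j)\ge f_i'(R)$, so $\dot W_i^j\le C^2-f_i'(R)\bar W_i=-1$.

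Hence $W_i^j\le\bar W_i$ eventually.

Finally, let $m_i=\max_jx_i^j$. At a maximizing cell the sum in (7) is nonnegative. Therefore $\dot m_i\le\bar W_i-\lambda(m_i-x_i^\circ)$ for almost all large $t$. The induction closes with $\bar x_i=x_i^\circ+\bar W_i/\lambda+1$. ∎

**Remark 1.** The graph need not be connected or balanced. The bounds can be computed from the proof, although they are crude. Since they do not depend on the weights, the passivity gains required in [4], [5] can be evaluated before the coupling strength is chosen.

### B. Nonconvex kinetics

Let $n=3$. The *static characteristic* of the middle stage is
$$G=g_2\circ h_2=g_2\circ f_2^{-1}\circ g_1 .$$
Where $G$ is strictly concave, an oscillating input produces less end product than a constant input with the same mean. Effects of this kind are familiar from the periodic operation of chemical reactors [14]. A cell can therefore sustain oscillations whose mean exceeds its capacity. A neighbor that receives the average of several such oscillations, shifted in phase, is then overloaded.

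**Theorem 2.** Let $n=3$, and let $g_1,f_2,g_2$ be such that $G$ is not convex. Then there exist a linear $f_1$, a Michaelis–Menten function $f_3$, a Hill function $\varphi$ with exponent $2$, and a fixed connected undirected network with the following property. For a nonempty open set of positive initial states, one cell satisfies $\liminf\dot x_3>0$.

*Proof.* Choose $a>0$ with $G''(a)<0$, and rescale time so that $f_2'(h_2(a))=1$.

*Step 1: a stable cycle with mean above the capacity.* For positive parameters $\beta,\gamma,\varepsilon,K$, put $\sigma=aG'(a)/\gamma$ and

$$
f_1(x)=\beta x,\qquad
\varphi(x)=\frac{\beta a(1+\varepsilon)}{1+x^2/(\varepsilon\sigma^2)},\qquad
f_3(x)=\frac{G(a)\,x}{K+x}.
$$

Then $\kappa=a$ and $i_*=3$.

Consider first an isolated cell with $K=0$, in the region $x_3>0$. Substitute
$$x_1=a(1+\varepsilon\xi_1),\qquad x_2=h_2(a)+\varepsilon\xi_2,\qquad x_3=\varepsilon\sigma z .$$
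The resulting system extends smoothly to $\varepsilon=0$, where it reads
$$\dot\xi_1=\beta(1-z^2-\xi_1),\qquad\dot\xi_2=g_1(a)\xi_1-\xi_2,\qquad\sigma\dot z=g_2'(h_2(a))\,\xi_2 .$$
With $z=1-2y$, this is equivalent to

$$
\Pi(d/dt)\,y=2\beta\gamma y^2,\qquad\Pi(s)=s(s+1)(s+\beta)+2\beta\gamma .\tag{10}
$$

A pair of roots of $\Pi$ crosses the imaginary axis transversally at $2\gamma=1+\beta$, and is unstable for $2\gamma>1+\beta$. At $\beta=\gamma=1$ we have $\Pi(s)=(s+2)(s^2+1)$. Equation (10) is a textbook example of a supercritical Hopf bifurcation [16, Ch. 5]. We also need the frequency of the cycle, so we give the computation.

Consider a small periodic solution with first harmonic $re^{\mathrm i\omega t}+re^{-\mathrm i\omega t}$. The Lyapunov–Schmidt reduction [15, Ch. VIII] gives an equation
$$\Pi(\mathrm i\omega)=r^2\Lambda(r^2,\omega,\beta,\gamma)$$
with smooth $\Lambda$. At $\omega=\beta=\gamma=1$, the zeroth and second Fourier coefficients are, to leading order,
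$$y_0=2r^2,\qquad y_2=\frac{2r^2}{\Pi(2\mathrm i)}=-\frac{(1-\mathrm i)r^2}{6}.$$
The first Fourier coefficient of $2y^2$ is $4r(y_0+y_2)$ to leading order. Hence $\Lambda(0,1,1,1)=(22+2\mathrm i)/3$. Also,
$$\Pi(\mathrm i\omega)=2\beta\gamma-(1+\beta)\omega^2+\mathrm i\omega(\beta-\omega^2).$$
By the implicit function theorem, $r^2$ and $\omega$ are smooth functions of $(\beta,\gamma)$ near $(1,1)$. To first order,

$$
r^2=\frac{2\gamma-1-\beta}{6},\qquad\omega^2=\beta-\frac{2\gamma-1-\beta}{9}.
$$

Fix $\beta=1$ and $\gamma>1$ close to $1$. The cycle lies in $z>0$, is exponentially orbitally stable by exchange of stability, and satisfies $\partial\omega/\partial\beta>0$. These properties persist for small $\varepsilon>0$. Denote the cycle in the original variables by $\chi(t)$.

Put $\zeta=g_1^{-1}(f_2(\chi_2))$. This function is nonconstant, since a constant $\chi_2$ would force $\chi_1$ and $\chi_3$ to be constant. For small $\varepsilon$ it takes values in an interval where $G''<0$. Averaging the second and third equations of (1) gives $\langle\zeta\rangle=\langle\chi_1\rangle$ and $\langle G(\zeta)\rangle=G(a)$. Jensen's inequality yields $G(a)<G(\langle\chi_1\rangle)$, that is,

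$$
\langle\chi_1\rangle>\kappa .\tag{11}
$$

Fix such an $\varepsilon$, small enough also for $h_2(M)$ to be defined. Stability, inequality (11), and $\partial\omega/\partial\beta>0$ persist for small $K>0$. Fix such a $K$. From now on $\chi$ is the corresponding cycle and $T$ is its period.

*Step 2: a ring that keeps the phases apart.* Couple $d$ cells in an undirected ring with weight $c$. Let $p(t)$ be the periodic solution of the adjoint variational equation along $\chi$, normalized by $p\cdot\dot\chi=1$, and put
$$H(\psi)=\big\langle p_1(t)\,(\chi_1(t+\psi)-\chi_1(t))\big\rangle .$$

We use the standard theorem on weak coupling [17], [18, Ch. 9]. Suppose that the phase model
$$\dot\theta_j=H(\theta_{j-1}-\theta_j)+H(\theta_{j+1}-\theta_j)$$
has a solution $\theta_j=\Omega t+\psi_j$ whose Jacobian has a simple zero eigenvalue and all other eigenvalues in the open left half-plane. Then, for small $c>0$, the ring has an exponentially orbitally stable periodic orbit, which tends to the orbit of $(\chi(t+\psi_j))_j$ as $c\to0$.

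The parameter $\beta$ multiplies the whole first equation of the isolated cell. At $\beta=1$, the derivative of the vector field in $\beta$ along the cycle is therefore $(\dot\chi_1,0,0)$. Differentiating the equation of the cycle in $\beta$ and pairing with $p$ gives
$$\omega^{-1}\,\partial\omega/\partial\beta=\langle p_1\dot\chi_1\rangle=H'(0).$$
Thus $H'(0)>0$.

The phases $\psi_j=jT/d$ give a solution of the phase model, with eigenvalues
$$H'(T/d)\,(e^{2\pi\mathrm il/d}-1)+H'(-T/d)\,(e^{-2\pi\mathrm il/d}-1),\qquad0\le l<d .$$
For large $d$, all of these except the one with $l=0$ have negative real parts. Moreover, $d^{-1}\sum_j\chi_1(t+jT/d)\to\langle\chi_1\rangle$ uniformly as $d\to\infty$. By (11), we can fix $d$, $c$ and $\eta>0$ so that the ring has an asymptotically stable periodic orbit on which

$$
\frac1d\sum_jx_1^j>\kappa+\eta,\qquad\max_jx_1^j<M .\tag{12}
$$

The second inequality holds because $f_1(x)=x$ and $\varphi(x_3^j)<M$ on the orbit.

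The orbit has a smooth strict Lyapunov function [19]. Choose an open sublevel set $\mathcal U$ of it, relatively compact in the positive orthant, on which (12) holds. There is $\delta>0$ such that $\mathcal U$ remains forward invariant when the cells receive additional inputs of magnitude at most $\delta$.

*Step 3: the overloaded cell.* Take $Q$ copies of the ring and one more cell, numbered $0$. Join it to every other cell by an undirected edge of weight $c_0=\delta/M$. Start each ring in $\mathcal U$, and start cell $0$ at any positive state with $x_1^0<M$.

By (3), $m(t)<M$ for all $t$. Each ring cell therefore receives an additional input of magnitude at most $\delta$, and every ring stays in $\mathcal U$. By (12),
$$\dot x_1^0\ge-x_1^0+c_0dQ\,(\kappa+\eta-x_1^0).$$
For large $Q$ this gives $\liminf x_1^0>\kappa$, and (4) completes the proof. ∎

**Corollary 1.** Let $n=3$. Fix $g_1,f_2,g_2$, with at least one of $f_2,g_2$ linear. The following are equivalent:

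1) $G$ is convex.

2) For all $\varphi$, $f_1$ and concave $f_3$ satisfying Assumption 1, all solutions of all fixed networks are bounded.

3) Statement 2) holds for fixed connected undirected networks.

*Proof.* When $f_2$ or $g_2$ is linear, $G$ is convex exactly when $g_2$ is convex and $f_2$ is concave. Theorem 1 gives 1) ⇒ 2), the implication 2) ⇒ 3) is trivial, and Theorem 2 gives 3) ⇒ 1). ∎

**Remark 2.** The proof of Theorem 2 does not use $g_2(\infty)=\infty$. It thus covers every Michaelis–Menten synthesis rate $g_2$ with linear $f_2$. Lemma 3 also remains valid for the oscillator constructed there. Indeed, $\limsup x_2^j\le h_2(M)$ in any network, so $g_2$ may be modified beyond $h_2(M)+1$ without affecting large times. These cells are bounded when alone, in pairs, and under uniform all-to-all coupling of any strength, yet unbounded on another undirected graph.

## IV. Boundedness under switching coupling

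Inequality (9) was derived for constant weights. When the weights vary, boundedness is governed by a different condition, in which convexity plays no part.

The following construction sustains a high and a low concentration of the first species by passing each from cell to cell. *Active* cells stay mostly at the low level, remain unrepressed, and take turns replenishing the high level. *Silent* cells stay at the high level long enough to be repressed, and take turns draining the low level.

**Lemma 4.** Let $\kappa<\infty$. Suppose that integers $N_A\ge1$, $N_S\ge2$ and numbers $\rho\in(0,1)$, $0<b_-<b_+$ satisfy

$$
\begin{gathered}
\rho b_+/N_A<\kappa<(1-1/N_S)\,b_-,\\
f_1(b_-)<\rho\,\varphi\big(h_n(\rho b_+/N_A)\big),\qquad\rho M<f_1(b_+).
\end{gathered}\tag{13}
$$

Then some directed network of $N_A+N_S$ cells, with periodic piecewise constant weights, has a nonempty open set of positive initial states whose solutions are unbounded.

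*Proof.* By (13), we can choose $a_+\in(\rho b_+/N_A,\kappa)$ with $f_1(b_-)<\rho\varphi(h_n(a_+))$. Next choose small $\theta,b_0>0$ and numbers $a_1,a_2$ such that $\theta<\min(\rho/(2N_A),1-\rho)$, the value $h_{i_*-1}(a_2)$ is defined, and

$$
\Big(\frac\rho{N_A}+\theta\Big)b_++b_0<a_1<a_+,\qquad
\kappa<a_2<\Big(1-\frac{1+\theta}{N_S}\Big)b_- .\tag{14}
$$

Finally, choose $\varepsilon>0$ with $\varepsilon<f_1(b_0)$ and $\rho M+\varepsilon<f_1(b_+)$, and then $a_0<\kappa$ with $\varphi(h_n(a_0))<\varepsilon$.

*The schedule.* Name the active cells $A_1,\dots,A_{N_A}$ and the silent cells $S_r$, with $r$ taken modulo $N_S$. Divide time into rounds of length $P$. At each moment there are two leaders.

- In round $r$, the *low leader* is $S_r$.
- In round $r$, the *high leaders* are, in turn, $A_1,A_2,\dots,A_{N_A},S_{r+1},A_1$. Each of the two terms of $A_1$ lasts $\rho P/(2N_A)$. Every other active cell leads for $\rho P/N_A$, and $S_{r+1}$ leads for $(1-\rho)P$.

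Leaders receive no input. Every other cell $j$ *follows* one leader $k$, meaning that $c_{jk}=c$ and its other weights vanish. Active cells follow the low leader and silent cells follow the high leader, with one exception. During the time $\theta P$ before a cell takes over a leadership, it follows the leader it will replace.

The bound on $\theta$ makes these rules consistent. The weights have period $N_SP$. An active cell is the high leader, or follows it, for the fraction $\rho/N_A+\theta$ of each period. A silent cell is the low leader, or follows it, for the fraction $(1+\theta)/N_S$.

*Tracking.* Let $U(t)$ and $V(t)$ be the values of $x_1$ in the high and low leaders. Take initial states in an open ball whose closure lies in the positive orthant and satisfies:

- $m<b_+$, $U>b_-$ and $V<b_0$;
- $x_i<h_i(a_1)$ for $i\ge2$ in active cells;
- $x_i>h_i(a_0)$ for $i\ge2$ in silent cells, and also $x_2>h_2(a_2)$ if $i_*>2$.

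By Lemma 2, $m\le B$ for all time, with $B$ independent of $c$ and $P$. Between switchings, the deviation $e$ of a follower's $x_1$ from that of its leader obeys $|\dot e+ce|\le M+f_1(B)$. At time $s$ after the last switching, therefore,
$$|e|\le B\exp(-cs)+(M+f_1(B))/c .$$
For fixed $P$, it follows that the jumps of $U,V$ at handovers and the means of $|e|$ over periods are $o(1)$ as $c\to\infty$. This holds uniformly in time and in the initial state.

*An averaging estimate.* Let $x\ge0$ solve $\dot x=v(t)-f_i(x)$, apart from jumps of total size $o(1)$ per period. Let $0\le v\le C$, with $C$ independent of $c$ and $P$. Suppose that $x(0)<y$, and that the mean of $v$ over each complete period is at most $\bar v+o(1)$, where $\bar v<f_i(y)$. Then $x<y$ throughout, provided $P$ is small and then $c$ is large.

To see this, pick $y'\in(x(0),y)$ with $f_i(y')>\bar v$. While $x>y'$, it decreases over every complete period. So it can exceed $y'$ only by its gain in two incomplete periods, which is at most $2CN_SP+o(1)$. The corresponding lower estimate, with the inequalities for $x$ and the mean of $v$ reversed, is proved in the same way. We use these estimates finitely many times below, and fix $P$ and $c$ accordingly.

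*Invariance.* Let $[0,t^*)$ be the maximal interval on which $x_n<h_n(a_+)$ in all active cells and $\varphi(x_n)<\varepsilon$ in all silent cells. On this interval, the production term in the equation for $V$ is below $\varepsilon$. The production term for $U$ has period means between $\rho\varphi(h_n(a_+))$ and $\rho M+\varepsilon$. The averaging estimates give
$$V<b_0,\qquad b_-<U<b_+ .$$

By (14), the period means of $x_1$ are then below $a_1$ in active cells and above $a_2$ in silent cells, with fixed margins. Since $g_1$ is linear, the averaging estimates apply to $x_2$. Scalar comparison for the later stages gives, for all $i\ge2$,
$$x_i\le h_i(a_1)\ \text{ in active cells},\qquad x_i\ge h_i(a_0)\ \text{ in silent cells}.$$
These bounds are strictly stronger than those defining $t^*$. Hence $t^*=\infty$.

Now consider a silent cell. If $i_*=2$, the period means of $g_1(x_1)$ exceed $g_1(a_2)>\sup f_2$, so $x_2$ is unbounded. If $i_*>2$, the lower averaging estimate gives $x_2>h_2(a_2)$ for all time. Then $\liminf x_{i_*-1}\ge h_{i_*-1}(a_2)$, and so $\liminf\dot x_{i_*}>0$. ∎

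**Theorem 3.** All solutions of (1), (2) are bounded, for every $N$ and all time-varying directed weights, if and only if

$$
\kappa=\infty\qquad\text{or}\qquad M\le f_1(\kappa).\tag{15}
$$

If (15) fails, there are periodic piecewise constant weights for which a nonempty open set of positive initial states gives unbounded solutions.

*Proof.* If (15) holds, the constant of Lemma 2 satisfies $\bar x_1<\kappa$, because it is finite and $f_1(\bar x_1)<M$. Boundedness follows from (4).

If (15) fails, choose $b_+>b_->\kappa$ with $f_1(b_-)<M$. Then choose $\rho\in(0,1)$ with $f_1(b_-)<\rho M<f_1(b_+)$. Since $\varphi(h_n(a))\to M$ as $a\to0$, the inequalities (13) hold for large $N_A$ and $N_S$. Lemma 4 applies. ∎

For finite capacity and zero external input, the hypothesis of [5, Lemma 2] reads $M<f_1(\kappa)$. By Lemma 3 it is unnecessary for one cell. By Theorem 3 it is exact, apart from the case of equality, for switching networks.

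**Remark 3.** Theorem 1 also fails for *undirected* switching graphs. Repeat the proof of Theorem 2 with linear $f_2,g_2$ and any $a>0$, so that the kinetics satisfy the hypotheses of Theorem 1. Step 1 now gives $\langle\chi_1\rangle=\kappa$ at $K=0$, and hence $\max\chi_1>\kappa$ for small $K>0$. In (12), replace the mean over the ring by the maximum. At frequent sampling times, reconnect cell $0$ to just one cell of each ring, namely one with the largest $x_1$. The derivatives in the rings are bounded independently of $Q$, so for a short sampling interval these neighbors stay above $\kappa+\eta/2$. For large $Q$, cell $0$ is unbounded as before. Here the switching signal depends on the initial state.

## V. Example: boundedness of circadian clocks

The circadian model of [2], simulated in [5], has $n=3$ and
$$\varphi(x)=\frac{0.7}{1+x^4},\qquad f_1(x)=f_2(x)=f_3(x)=\frac{0.35\,x}{1+x},\qquad g_1(x)=g_2(x)=0.7\,x,$$
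with concentrations in nM and time in hours.

Its synthesis rates are linear and its degradation rates are concave. By Theorem 1, it is ultimately bounded on every fixed digraph, with bounds independent of the coupling strength. The same is true for any positive values of its rate and Michaelis constants.

The steady-state maps are
$$h_2(a)=\frac{2a}{1-2a},\qquad h_3(a)=\frac{4a}{1-6a}.$$
Thus $\kappa=1/6$ and $f_1(\kappa)=0.05$. By Theorem 3, boundedness under arbitrary switching holds exactly when the maximal transcription rate is at most $0.05$ nM/h. The published rate is fourteen times larger.

Three cells suffice to lose boundedness. In Lemma 4 take
$$N_A=1,\qquad N_S=2,\qquad\rho=\tfrac17,\qquad b_-=\tfrac7{20},\qquad b_+=\tfrac12 .$$
Since $h_3(1/14)=1/2$, the inequalities (13) become
$$\frac1{14}<\frac16<\frac7{40},\qquad\frac{49}{540}<\frac8{85},\qquad\frac1{10}<\frac7{60},$$
and all of them hold. Under a suitable periodic directed coupling, the inhibitor therefore grows without bound in two of the three cells. By Lemma 3, no coupling of the form (2) can do this to two cells.

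## VI. Concluding remarks

The bound sought in [5] does not exist for general Goodwin's oscillators, even on fixed undirected graphs. Under Assumption 1, it exists on all fixed graphs when synthesis is convex and degradation is concave. It exists on all switching digraphs exactly when (15) holds.

Two classifications remain incomplete. For fixed graphs, we have no exact criterion for longer loops, or when $f_2$ and $g_2$ are both nonlinear. In the latter case $G$ can be convex although $g_2$ is not, and then neither Theorem 1 nor Theorem 2 applies. For undirected switching graphs, (15) is sufficient and convexity is not, but we do not know the exact condition.

## References

[1] B. C. Goodwin, "Oscillatory behavior in enzymatic control processes," *Adv. Enzyme Regul.*, vol. 3, 1965.

[2] D. Gonze, S. Bernard, C. Waltermann, A. Kramer, and H. Herzel, "Spontaneous synchronization of coupled circadian oscillators," *Biophys. J.*, vol. 89, 2005.

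[3] L. Scardovi, M. Arcak, and E. D. Sontag, "Synchronization of interconnected systems with applications to biochemical networks: an input-output approach," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] A. Hamadeh, G.-B. Stan, R. Sepulchre, and J. Gonçalves, "Global state synchronization in networks of cyclic feedback systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[5] A. V. Proskurnikov and M. Cao, "Synchronization of Goodwin's oscillators under boundedness and nonnegativeness constraints for solutions," *IEEE Trans. Autom. Control*, vol. 62, pp. 372–378, 2017; arXiv:1508.05039.

[6] D. J. Allwright, "A global stability criterion for simple control loops," *J. Math. Biol.*, vol. 4, 1977.

[7] A. Pogromsky, T. Glad, and H. Nijmeijer, "On diffusion driven oscillations in coupled dynamical systems," *Int. J. Bifurcation Chaos*, vol. 9, 1999.

[8] E. Steur, I. Tyukin, and H. Nijmeijer, "Semi-passivity and synchronization of diffusively coupled neuronal oscillators," *Physica D*, vol. 238, 2009; arXiv:0903.3535.

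[9] J. M. Wentz and D. M. Bortz, "Boundedness of a class of discretized reaction-diffusion systems," arXiv:1903.09680, 2019.

[10] N. Mizoguchi, H. Ninomiya, and E. Yanagida, "Diffusion-induced blowup in a nonlinear parabolic system," *J. Dynam. Differential Equations*, vol. 10, 1998.

[11] A. Marciniak-Czochra, G. Karch, K. Suzuki, and J. Zienkiewicz, "Diffusion-driven blowup of nonnegative solutions to reaction-diffusion-ODE systems," arXiv:1511.02510, 2015.

[12] M. K. Wafi, A. C. B. de Oliveira, and E. D. Sontag, "Boundedness of solutions in feedback systems with antithetic controllers," arXiv:2604.27290, 2026.

[13] T. Kato, "Schrödinger operators with singular potentials," *Israel J. Math.*, vol. 13, 1972.

[14] J. M. Douglas and D. W. T. Rippin, "Unsteady state process operation," *Chem. Eng. Sci.*, vol. 21, 1966.

[15] M. Golubitsky and D. G. Schaeffer, *Singularities and Groups in Bifurcation Theory*, vol. I. Springer, 1985.

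[16] Yu. A. Kuznetsov, *Elements of Applied Bifurcation Theory*, 2nd ed. Springer, 1998.

[17] G. B. Ermentrout, "Stable periodic solutions to discrete and continuum arrays of weakly coupled nonlinear oscillators," *SIAM J. Appl. Math.*, vol. 52, 1992.

[18] F. C. Hoppensteadt and E. M. Izhikevich, *Weakly Connected Neural Networks*. Springer, 1997.

[19] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, vol. 34, 1996.
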